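# Eigenvalues and Singular Values of Locally Isotropic Random Matrices: A Sharp Multi-Ring Theorem and Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burda, Jarosz, Livan, Nowak and Swiech conjectured that rotational symmetry ties the eigenvalues of a random matrix to its singular values, and proposed replacing matrix products by directed networks. We consider complex random matrices whose law is invariant under multiplication by $U(n_1)\times\dots\times U(n_K)$ and is otherwise arbitrary. We express the log-modulus of the characteristic polynomial through the singular values of block rescalings of the matrix. The error is $O(\sum_v\log(n_v+1))$, with exponential tails and absolute constants. These singular values therefore determine the eigenvalue distribution whenever the mean block size diverges, however slowly.

For fixed $K$ and bounded second moments, we show that a limiting spectrum consists of at most $2^K-1$ rings, and that this number is attained. The case $K=1$ is the single ring theorem. Finally, for any directed network of independent Gaussian or Haar-rotated links, we compute the log-determinant and the mutual information by maximizing over flows, with a logarithmic error per link.

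## 1. Introduction and the Main Results

### 1.1. Introduction

#### 1.1.1. Eigenvalues from Singular Values

Let $P$ be a product of $L$ independent complex Gaussian matrices of sizes $N_l\times N_{l+1}$, with entry variances $\sigma_l^2/\sqrt{N_lN_{l+1}}$. Put $Q=P^\dagger P$, $R_l=N_l/N_{L+1}$ and $\sigma=\prod\sigma_l$. Burda *et al.* [1] derived the limiting equations

$$\prod_{l=1}^L\Big(\frac{M_P}{R_l}+1\Big)=\frac{|z|^2}{\sigma^2},\qquad \sqrt{R_1}\,\frac{M_Q+1}{M_Q}\prod_{l=1}^L\Big(\frac{M_Q}{R_l}+1\Big)=\frac z{\sigma^2}.\tag{1}$$

Here $-M_P$ is, for square $P$, the fraction of eigenvalues of modulus above $|z|$, and $M_Q$ is the spectral average of $\lambda/(z-\lambda)$ for $Q$. From (1) they conjectured that every ensemble $X$ with a rotationally symmetric spectrum satisfies

$$N_{X^\dagger X}(m)=\frac{m+1}{m}\,\mathfrak N_X(m).\tag{2}$$

The two functions are the inverses of $M_{X^\dagger X}$ and of $M_X$, the latter in the variable $|z|^2$. Thus $\mathfrak N_X$ is a quantile function of $|\lambda|^2$.

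In this generality the conjecture is false. If $U_1,U_2$ are Haar unitary, the spectrum of $U_1\oplus2U_2$ lies on two circles, so $\mathfrak N_X$ jumps while $N_{X^\dagger X}$ does not. The underlying question remains: how much symmetry is needed for singular values to determine eigenvalues, and what replaces (2)?

#### 1.1.2. Networks and Local Isotropy

The same paper suggests replacing the chain of factors by a directed network of multiple-antenna (MIMO) links. A network has one rotational symmetry at each node, which motivates the following definition.

Split $\mathbb C^N$ into $K$ blocks of sizes $n_1,\dots,n_K$, with coordinate projections $E_v$. A random $N\times N$ matrix $X$ is *locally isotropic* if $XU$ has the same law as $X$ for every block-diagonal $U\in U(n_1)\times\dots\times U(n_K)$.

The basic example is $AU$, with $A$ an arbitrary deterministic matrix and $U$ Haar distributed on this group. Others are the block matrix of any network of independent bi-unitarily invariant links, and any ensemble whose density is a function of the matrices $XE_vX^\dagger$. The number $K$ may grow with $N$.

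#### 1.1.3. Earlier Work

For $K=1$, relation (2) goes back to Feinberg and Zee [2] and Haagerup and Larsen [3]. Convergence of the eigenvalues to a single ring was proved by Guionnet, Krishnapur and Zeitouni [4], and Rudelson and Vershynin [5] removed one of their hypotheses. Bao, Erdős and Schnelli [6] proved a local version inside the ring, for bounded singular values. Ho and Zhong [7] treated certain additive deformations.

For several blocks, the rigorous results known to us start from independent entries. They cover variance profiles [8, 9, 10] and polynomials in Ginibre or GUE matrices [11, 12]. A transform calculus for a fixed number of blocks is developed in [13]. We know of no earlier bound on the number of rings of a general locally isotropic ensemble with $K\ge2$.

Our proofs use no estimate of small singular values. Instead we compare $\log|\det|^2$ with $\log\mathbb E|\det|^2$. For $K=1$, Fyodorov and Khoruzhenko [14] computed the latter and noticed that it reproduces the Haagerup–Larsen law, while an inequality of Dedieu and Shub [15] bounds the mean of the former from below. For independent entries, comparisons of this kind appear in [16] and in recent work of Han and Song [17].

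### 1.2. The Main Results

#### 1.2.1. The Aim of the Paper

We seek the counterpart of (2) for all locally isotropic matrices, at finite size. Vectors in $\mathbb R^K$ are identified with diagonal matrices that are constant on the blocks. Write $q_v=1-p_v$ and $H(p)=-p\log p-(1-p)\log(1-p)$. For $N\times N$ matrices $A,B$, define

$$F_{A,B}(x,y)=\log\det\big(Ae^{x}A^\dagger+Be^{y}B^\dagger\big),\qquad x,y\in\mathbb R^K,\tag{3}$$

$$\Phi(A,B)=\max_{p\in[0,1]^K}\ \inf_{x,y}\Big\{F_{A,B}(x,y)-\sum_vn_v\big[p_vx_v+q_vy_v+H(p_v)\big]\Big\}.\tag{4}$$

For $B=1$ we drop the subscripts. With $\mathcal I(M)=\log\det(1+MM^\dagger)$,

$$F(x,y)=\sum_vn_vy_v+\mathcal I\big(e^{-y/2}Ae^{x/2}\big).\tag{5}$$

This depends only on the singular values of the block rescalings of $A$. For $B=z1$ and $t=\log|z|^2$, a shift of $y$ turns (4) into

$$\Phi(t)=\max_p\Big\{S(p)-\sum_vn_vH(p_v)+t\sum_vn_vq_v\Big\},\qquad S(p)=\inf_{x,y}\Big\{F-\sum_vn_v(p_vx_v+q_vy_v)\Big\}.\tag{6}$$

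The function $\Phi(t)$ is convex and nondecreasing, and its slope tends to $N$ as $t\to\infty$. It defines a rotationally symmetric probability measure $\hat\mu_A$ by

$$\hat\mu_A\big(|\lambda|^2\le e^t\big)=\Phi'(t+)/N.\tag{7}$$

This is our prediction for the empirical eigenvalue distribution $\mu_X$.

#### 1.2.2. The Main Results of the Paper

Throughout, $C$ denotes absolute constants, and

$$\Lambda=\sum_v\log(n_v+1)\le K\log(1+N/K).$$

**Theorem 1 (eigenvalues from singular values).** *Let $X$ be locally isotropic, with eigenvalues $\lambda_1,\dots,\lambda_N$. For every fixed $B$ such that $\det(B-X)\ne0$ almost surely, in particular for every invertible $B$,*

$$\mathbb E\exp\Big(\tfrac18\Big|\log|\det(B-X)|^2-\Phi(X,B)\Big|\Big)\le e^{C\Lambda}.\tag{8}$$

*For every nonzero compactly supported $\varphi\in C^2(\mathbb C)$,*

$$\mathbb E\exp\Big(\frac1{\|\Delta\varphi\|_{L^1}}\Big|\sum_i\varphi(\lambda_i)-N\!\int\!\varphi\,d\hat\mu_X\Big|\Big)\le e^{C\Lambda}.\tag{9}$$

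Nothing is assumed about the norm of $X$, its moments, or the way the blocks are coupled. If $N/K\to\infty$, then $\mu_X-\hat\mu_X\to0$ vaguely, in probability. The norm $\|\Delta\varphi\|_{L^1}$ is invariant under dilations. Hence for bounded $K$, (9) counts eigenvalues with error $O(\log N)$ at every scale and every location, including the edges and the origin.

The next two theorems concern the following thermodynamic limit.

**(T)** $K$ is fixed, $n_v/N\to\alpha_v>0$, and $N^{-1}\mathrm{Tr}\,XX^\dagger$ is bounded in probability.

**Theorem 2 (the limit law).** *Let $X$ be locally isotropic and satisfy (T). Suppose that, for all $x,y$, the singular value distribution of $e^{-y/2}Xe^{x/2}$ converges in probability to a deterministic law.*

*(a) The measure $\mu_X$ converges in probability to the measure $\mu$ given by (6)–(7), with $F,n_v,N$ replaced by $\lim F/N,\ \alpha_v,\ 1$.*

*(b) Suppose also that*

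$$n_v^{-1}\mathrm{Tr}\,E_v\psi(M)-N^{-1}\mathrm{Tr}\,\psi(M)\to0$$

*in probability, for $M=XX^\dagger$ and $M=X^\dagger X$, all $v$, and all bounded continuous $\psi$. Then (2) holds for $\nu(\{0\})-1<m<0$, where $\nu$ is the limiting spectral law of $X^\dagger X$.*

By a *ring* we mean a connected component of the support of a rotationally symmetric measure.

**Theorem 3 (the multi-ring theorem).** *Let $X$ be locally isotropic and satisfy (T), and let $\mu_X$ converge in probability to a deterministic probability measure $\mu$. If a circle $|z|=r>0$ misses the support of $\mu$, then*

$$\mu(|z|>r)=\sum_{v\in I}\alpha_v\quad\text{for some }I\subset\{1,\dots,K\}.\tag{10}$$

*Consequently $\mu$ has at most $2^K-1$ rings, and at most $K$ rings if the $\alpha_v$ are equal. Both bounds are attained for every $K$.*

For networks the answer is explicit. Take a directed multigraph with at least one link and with $n_v$ antennas at node $v$. Each link $e:u\to v$ carries an independent $n_v\times n_u$ matrix $Y_e$, of one of two kinds:

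- a matrix of i.i.d. centered complex Gaussian entries of variance $s_e$;
- a fixed matrix multiplied on both sides by independent Haar unitaries.

Let $X$ be the block matrix whose $(v,u)$ block is the sum of the links $u\to v$.

A *circulation* $f$ assigns integers $f_e\ge0$ to the links so that, at each node, inflow and outflow have a common value $k_v\le n_v$. Write $(n)_k=n!/(n-k)!$, and let $\mathsf e_k(M)$ be the $k$-th elementary symmetric function of the eigenvalues of $M$. Set

$$W(f)=\prod_ew_e(f_e)\prod_v(n_v)_{k_v}\,k_v!,\qquad w_e(k)=\frac{\mathbb E\,\mathsf e_k(Y_e^\dagger Y_e)}{(n_u)_k(n_v)_k}\quad(e:u\to v).\tag{11}$$

For a Gaussian link, $w_e(k)=s_e^k/k!$.

Suppose that a source $a$ has no incoming links and a sink $b\neq a$ has no outgoing links. A *flow* is defined like a circulation, except that the outflow $k_a$ and the inflow $k_b$ equal a number $j$, its value. The *transfer matrix* $T$ is the $(b,a)$ block of $(1-X)^{-1}$.

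**Theorem 4 (networks).** *Let $\Lambda'=\sum_{e:u\to v}\log\big((n_u+1)(n_v+1)\big)$. For every $z\ne0$,*

$$\log|\det(z-X)|^2=\max_{\rm circulations}\log\Big(W(f)\,|z|^{2\sum_v(n_v-k_v)}\Big)+\varepsilon_1.\tag{12}$$

*If there are a source and a sink, then for every $\rho>0$,*

$$\log\det(1+\rho\,T^\dagger T)=\max_{\rm flows}\log\frac{W(f)\rho^j}{j!^2}-\max_{\rm circulations}\log W(f)+\varepsilon_2.\tag{13}$$

*The errors satisfy $\mathbb E\,e^{|\varepsilon_i|/16}\le e^{C\Lambda'}$.*

#### 1.2.3. The Plan of the Paper

Section 2 proves Theorems 1 and 2, Section 3 proves Theorem 3, and Section 4 proves Theorem 4. Section 5 concludes. The two general tools are proved in the appendices: a concentration inequality for combinations of minors, and a known inequality for stable polynomials. Unmarked matrix norms are Hilbert–Schmidt norms.

## 2. The Eigenvalues of a Locally Isotropic Matrix

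### 2.1. Derivation

#### 2.1.1. Reduction to the Second Moment

Call a function $f:U(n_1)\times\dots\times U(n_K)\to\mathbb C^d$ *minor-linear* if each of its components is a linear combination of products $\prod_v(\text{a minor of }U_v)$. The empty minor equals $1$. Appendix A proves the following.

**Lemma 1.** *If $f\not\equiv0$ is minor-linear and $U$ is Haar distributed, then*

$$\mathbb E\Big(\frac{\|f\|^2}{\mathbb E\|f\|^2}\Big)^{-1/8}\le e^{C\Lambda}.$$

The corresponding moment of order $+1/8$ is at most $1$. Therefore

$$\mathbb E\exp\Big(\tfrac18\big|\log\|f\|^2-\log\mathbb E\|f\|^2\big|\Big)\le e^{C\Lambda}.\tag{14}$$

A locally isotropic $X$ has the law of $XU$, where $U$ is Haar distributed and independent of $X$. Moreover $\Phi(XU,B)=\Phi(X,B)$. After conditioning, it suffices to prove Theorem 1 for $AU$ with $A$ fixed.

#### 2.1.2. The Second Moment

Let $A_J$ denote the columns of $A$ indexed by $J$, and let $J_v$ be the part of $J$ in block $v$. Expansion in columns and the Cauchy–Binet formula give

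$$\det(B-AU)=\sum_{I,J:\ |I_v|=|J_v|}\pm\det[A_J,B_{I^c}]\prod_v\det(U_v)_{J_v,I_v}.$$

So this determinant is minor-linear. Distinct minors of a Haar unitary are orthogonal, by invariance under row and column phases. A minor of size $k$ in $U(n)$ has second moment $\binom nk^{-1}$. Hence

$$Z:=\mathbb E|\det(B-AU)|^2=\sum_kc_k\prod_v\binom{n_v}{k_v}^{-1},\tag{15}$$

where $c_k$ is the sum of $|\det[A_J,B_{I^c}]|^2$ over $|I_v|=|J_v|=k_v$. In particular $Z\ge|\det B|^2$. By Cauchy–Binet again, $c_k$ is the coefficient of $\prod_v\xi_v^{k_v}\eta_v^{n_v-k_v}$ in

$$g(\xi,\eta)=\det\sum_v\big(\xi_vAE_vA^\dagger+\eta_vBE_vB^\dagger\big).$$

We claim that

$$\Phi(A,B)\le\log Z\le\Phi(A,B)+2\Lambda.\tag{16}$$

The lower bound is Lemma 2 of Appendix B. For the upper bound, $g$ has nonnegative coefficients, so $c_k\le\inf_{\xi,\eta>0}g/(\xi^k\eta^{n-k})$. Also $\binom nk\ge e^{nH(k/n)}/(n+1)$. Thus each of the $e^\Lambda$ terms of (15) is at most $e^{\Phi+\Lambda}$.

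Inequalities (14) and (16) prove (8). For (9), use the identity

$$\sum_i\varphi(\lambda_i)-N\!\int\!\varphi\,d\hat\mu_A=\frac1{4\pi}\int\Delta\varphi(z)\Big[\log|\det(z-AU)|^2-\Phi(\log|z|^2)\Big]d^2z.$$

Apply Jensen's inequality for the probability density $|\Delta\varphi|/\|\Delta\varphi\|_{L^1}$, and then (8). Theorem 1 is proved. ∎

#### 2.1.3. The Thermodynamic Limit

For Theorem 2(a) it remains to show that $\hat\mu_X\to\mu$ in probability. If this failed, we could select samples $A$ along a subsequence such that $\hat\mu_A$ stays away from $\mu$, $\|A\|^2=O(N)$, and the singular value laws converge for all rational $x,y$. So we consider a deterministic sequence with the last two properties.

The function $F/N$ is uniformly Lipschitz, and the bound on $\|A\|$ makes the logarithm in (5) uniformly integrable. Hence $F/N$ converges everywhere.

Substituting $x=y+u$ in (6) gives

$$S(p)=\inf_u\Big\{G(u)-\sum_vn_vp_vu_v\Big\},\qquad G(u)=\inf_y\mathcal I\big(e^{-y/2}Ae^{(y+u)/2}\big).$$

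The function $G$ is finite and convex. Let $G_\infty$ be defined in the same way from $\lim F/N$. We show that $G/N\to G_\infty$ pointwise. The inequality $\limsup G/N\le G_\infty$ is immediate.

For the reverse inequality, absorb $e^{u/2}$ into $A$. Choose $y=y^{(N)}$ attaining the infimum to within $1$, and put $M=e^{-y/2}Ae^{y/2}$. Along a subsequence, all differences $y_w-y_v$ converge in $[-\infty,\infty]$. This groups the blocks into ordered clusters, with finite differences inside each cluster. Let $M_0$ be the part of $M$ that is block diagonal with respect to the clusters. The remaining blocks are of two kinds.

- If $y_w-y_v\to-\infty$, then $M_{vw}$ has trace norm $o(N)$.
- If $y_w-y_v\to+\infty$, then $\mathcal I(M_{vw})\le\mathcal I(M)=O(N)$ forces the singular value law of $A_{vw}$ to tend to $\delta_0$. Since $\|A\|^2=O(N)$, the block $A_{vw}$ has trace norm $o(N)$.

The functional $\mathcal I$ is $1$-Lipschitz for the trace norm, and $e^{\mathcal I}$ is the sum of the squared moduli of all minors. Deleting the blocks of the first kind leaves a block triangular matrix, whose minors include all nonzero minors of $M_0$. Thus $G(u)\ge\mathcal I(M_0)-o(N)$.

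Now fix $y^*$ having the limiting differences inside the clusters, with the clusters in the same order and at least $R$ apart. The matrix $e^{-y^*/2}Ae^{y^*/2}$ differs from $M_0$ by $O(e^{-R/2}N)+o(N)$ in trace norm. Therefore $G_\infty(u)\le\liminf G(u)/N+O(e^{-R/2})$, and we let $R\to\infty$.

Finite convex functions that converge pointwise also epi-converge, and then so do their Legendre transforms [18, Theorems 7.17 and 11.34]. For $S$ this means that $\limsup S(p^{(N)})/N\le S_\infty(p)$ whenever $p^{(N)}\to p$, and that some such sequence has limit $S_\infty(p)$. The other terms of (6) are continuous on the cube, so the maxima converge. Convergence of the convex functions $\Phi(t)/N$ gives $\hat\mu_A\to\mu$. ∎

#### 2.1.4. The Scalar Relation

Shifting $x$ by $\log p$ and $y$ by $\log q$ absorbs the entropy:

$$S(p)-\sum_vn_vH(p_v)=\inf_{x,y}\Psi(p;x,y),\qquad\Psi=\log\det\big(Ape^xA^\dagger+qe^y\big)-\sum_vn_v(p_vx_v+q_vy_v).\tag{17}$$

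This also holds when some $p_v$ is $0$ or $1$, because $F$ is nondecreasing in each variable. The function $\Psi$ is concave in $p$ and convex in $(x,y)$. In particular, the left side of (17) is concave in $p$.

Assume now the hypothesis of Theorem 2(b), and let a bar denote the average with weights $\alpha_v$. At constant vectors $x,y$,

$$\partial_{x_v}F=\mathrm{Tr}\,E_v\psi(A^\dagger A),\qquad\partial_{y_v}F=n_v-\mathrm{Tr}\,E_v\psi(AA^\dagger),\qquad\psi(\lambda)=\frac{e^x\lambda}{e^x\lambda+e^y}.$$

Up to $o(N)$, both derivatives are proportional to $n_v$. Tangent-plane inequalities therefore give, in the limit,

$$F_\infty(x,y)\ge F_\infty(\bar x,\bar y),\qquad\Psi_\infty(p;\bar x,\bar y)\le\Psi_\infty(\bar p;\bar x,\bar y).$$

The second inequality is obtained for $p$ in the open cube. It extends to nonconstant boundary points by continuity along the segment from $\bar p$.

By the first inequality, the objective in (6) at a constant $p$ equals the objective for $K=1$. By the second, its value at any $p$ is at most its value at $\bar p$. So $\mu$ is given by the formula for $K=1$.

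In that formula, $S_\infty(p)=\inf_u\{\int\log(1+e^u\lambda)\,d\nu-pu\}$. For $0<p<1-\nu(\{0\})$, the minimizer satisfies $N_{X^\dagger X}(-p)=-e^{-u}$. The objective in (6) is concave, so $p$ maximizes it exactly when $e^t=e^{-u}p/(1-p)$. By (7), this value of $e^t$ is $\mathfrak N_X(-p)$. With $m=-p$ we obtain (2). ∎

### 2.2. Comments

#### 2.2.1. The Size of the Error

The error in (8) is optimal up to the logarithm. Let all blocks have size $n\ge2$, and let $A$ be a direct sum of $K$ rank-one projections. As $z\to0$,

$$\mathbb E\log|\det(z-AU)|^2-\Phi(\log|z|^2)\to K\Big(nH(1/n)-\sum_{j<n}\frac1j\Big)\ge(2\log2-1)K.$$

For the inequality, write $nH(1/n)$ as the sum of the second differences of $s\log s$ at $j=1,\dots,n-1$. Each is at least $1/j$, and the first is $2\log2$. For blocks of bounded size, the formula can therefore be wrong at order $N$.

#### 2.2.2. Deformations

Taking $B=z-B_0$ in (8) gives the analogue of (9) for $B_0+X$, where $B_0$ is any deterministic matrix. The predicted linear statistic is $\frac1{4\pi}\int\Delta\varphi(z)\,\Phi(X,z-B_0)\,d^2z$.

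## 3. The Rings of a Locally Isotropic Matrix

### 3.1. Derivation

By (6)–(7), the predicted number of eigenvalues outside a circle is $\sum_vn_vp_v$, where $p$ is the maximizer. We show that in a spectral gap every $p_v$ tends to $0$ or $1$.

#### 3.1.1. The Hessian as a Laplacian

Fix $(x,y)$. Let $\Pi$ be the orthogonal projection of $\mathbb C^{2N}$ onto the range of $[Ae^{x/2},e^{y/2}]^\dagger$. Split it into blocks $\Pi_{ij}$, where $i,j$ run over the $2K$ coordinates of $(x,y)$.

Regard $h=(h^x,h^y)\in\mathbb R^{2K}$ as a diagonal matrix, and put $Y=(1-\Pi)h\Pi$. Along the line $(x,y)+sh$ we have $\Pi'=(Y+Y^\dagger)/2$, and so

$$F'=\mathrm{Tr}\,\Pi h,\qquad F''=\|Y\|^2=\sum_{i<j}\|\Pi_{ij}\|^2(h_i-h_j)^2,\qquad F'''=\mathrm{Tr}\,Y^\dagger hY-\mathrm{Tr}\,YhY^\dagger.\tag{18}$$

Thus the Hessian $\mathcal L$ of $F$ is the Laplacian of a weighted graph, with $\mathcal L_{ii}=\mathrm{Tr}\,\Pi_{ii}-\mathrm{Tr}\,\Pi_{ii}^2$. Write $\mathcal E(h)=h\cdot\mathcal Lh$ and

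$$D(h)=F\big((x,y)+h\big)-F(x,y)-h\cdot\nabla F(x,y).$$

This function is convex and has two further properties.

**(a)** If $h,h'$ have disjoint supports and are both nonnegative or both nonpositive, then $D(h+h')\le D(h)+D(h')$. Indeed, the mixed second derivatives of $F$ are nonpositive everywhere.

**(b)** If $\ell>0$ and $\max h-\min h\le\ell$, then $D(h)\le\ell^{-2}e^\ell\,\mathcal E(h)$. Indeed, (18) gives $|F'''|\le\ell F''$, so $F''(s)\le e^{\ell s}\mathcal E(h)$. Integrate this twice.

#### 3.1.2. The Saddle Point in a Gap

The measure $\mu$ is rotationally symmetric, because $e^{i\theta}X$ has the law of $X$. By (9), we can select samples $A$ with $\|A\|^2=O(N)$ and $\hat\mu_A\to\mu$.

We may assume that all minors of $A$ are nonzero. Indeed, the eigenvalues of $AU$ are continuous in $A$, uniformly in $U$. So by (9), a sufficiently small perturbation preserves the convergence $\hat\mu_A\to\mu$.

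The polynomial $g$, with $B=1$, then contains every monomial of total degree $N$ that has degree at most $n_v$ in $\xi_v$ and in $\eta_v$. By the standard properties of the logarithm of a sum of exponentials, $S$ is continuous on the closed cube and smooth inside it. For interior $p$, the infimum defining $S$ is attained at a point $(x,y)$ that depends smoothly on $p$, up to a common additive constant.

Put $\gamma=1/N$, and define $\Phi_\gamma(t)$ by replacing $H$ with $(1-\gamma)H$ in (6). Then $0\le\Phi_\gamma-\Phi\le1$. By (17), the new objective is a concave function plus $\gamma\sum n_vH(p_v)$. This last term has infinite inward slope at the boundary and a negative definite Hessian. So the maximizer $p(t)$ is unique, interior and smooth.

Write $k_v=n_vp_v$ and $c_v=n_vp_vq_v$. At the saddle point,

$$\nabla F=(k,\,n-k),\qquad y_v-x_v=t-(1-\gamma)\log\frac{p_v}{q_v},\qquad\Phi_\gamma'=N-\sum_vk_v.\tag{19}$$

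By the Cauchy–Schwarz inequality, $\mathcal L_{ii}\le c_v$ for both coordinates $i$ belonging to block $v$.

Suppose the circle of radius $r$ misses the support of $\mu$. On an interval around $\log r^2$, the slope $\Phi'/N$ tends to the constant $\mu(|z|<r)$. By convexity and $|\Phi_\gamma-\Phi|\le1$, so does $\Phi_\gamma'/N$. The mean value theorem gives a bounded sequence $t=t_N$ with

$$\Phi_\gamma''(t)=o(N),\qquad\frac1N\sum_vk_v\to\mu(|z|>r).\tag{20}$$

We next find a direction in which $F$ is almost flat. Differentiate (19) in $t$, and put $\theta_v=(1-\gamma)\dot k_v/c_v$. Then

$$\mathcal L(\dot x,\dot y)=(\dot k,-\dot k),\qquad\dot y_v-\dot x_v=1-\theta_v,\qquad\mathcal E(\dot x,\dot y)=\Phi_\gamma''+\sum_v\theta_v\dot k_v.$$

Let $h=(\dot x-\theta/2,\ \dot y+\theta/2)$. Every Laplacian satisfies $\mathcal E(e)\le2\sum_i\mathcal L_{ii}e_i^2$. Therefore

$$h^y_v-h^x_v=1\ \text{ for all }v,\qquad\mathcal E(h)\le\Phi_\gamma''-\sum_v\theta_v\dot k_v+\sum_vc_v\theta_v^2\le\Phi_\gamma''=o(N).\tag{21}$$

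We may also arrange that $0\le h\le K$. To do so, replace each coordinate $s$ of $h$ by the length of $(-\infty,s]\cap\bigcup_v[h_v^x,h_v^y]$. This map is $1$-Lipschitz, so it does not increase $\mathcal E$, and it preserves the differences $h^y_v-h^x_v$.

#### 3.1.3. The Mass outside a Gap

Pass to a subsequence on which every $p_v$ converges. Let $I=\{v:p_v\to1\}$ and $\ell_v=\log(1/q_v)$. Set the coordinates of $h$ belonging to blocks in $I$ equal to zero. This increases $\mathcal E(h)$ by at most $2K^2\sum_{v\in I}c_v=o(N)$.

Fix $\lambda>0$. With $\mathbf e^x_v,\mathbf e^y_v$ the unit vectors of $\mathbb R^{2K}$, define

$$h^*=\lambda h+\sum_{v\in I}\frac{\ell_v}2\big(\mathbf e_v^y-\mathbf e_v^x\big).$$

We estimate $D(h^*)$ in two ways.

*Upper bound.* Write $h^*$ as the average of twice its positive part and twice its negative part. Convexity, then (a), then (b) give

$$D(h^*)\le\frac12D(2\lambda h)+\frac12\sum_{v\in I}\big[D(\ell_v\mathbf e^y_v)+D(-\ell_v\mathbf e^x_v)\big]\le o(N)+\sum_{v\in I}\frac{c_v}{q_v}\le N+o(N).\tag{22}$$

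*Lower bound.* By (5), $F\ge\sum_vn_vy_v$ at every point. Applying this at $(x,y)+h^*$ gives

$$D(h^*)\ge\lambda\sum_{v\notin I}k_v+\sum_{v\in I}k_v\ell_v-\Big(F(x,y)-\sum_vn_vy_v\Big).\tag{23}$$

By (19) and the identity $H(p)+p\log(p/q)=\log(1/q)$,

$$F(x,y)-\sum_vn_vy_v=S(p)+\sum_vk_v(x_v-y_v)=\Phi_\gamma(t)-Nt+(1-\gamma)\sum_vn_v\ell_v.$$

Taking $x=-t$ and $y=0$ in the definition of $S$ shows that $\Phi_\gamma(t)-Nt\le\mathcal I(e^{-t/2}A)=O(N)$. For $v\notin I$, the number $\ell_v$ is bounded. For $v\in I$, we have $n_v\ell_v\le k_v\ell_v+n_v$. So the divergent terms in (23) cancel:

$$D(h^*)\ge\lambda\sum_{v\notin I}k_v-O(N),$$

with an implied constant independent of $\lambda$.

Compare this with (22), let $N\to\infty$, and then let $\lambda\to\infty$. We obtain $\sum_{v\notin I}k_v=o(N)$. Together with (20), this proves (10).

Different gaps between rings have different values of $\mu(|z|>r)$, all in $(0,1)$. At most $2^K-2$ of the sums in (10) lie in $(0,1)$, and only $K-1$ do if the $\alpha_v$ are equal. This gives both bounds on the number of rings.

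#### 3.1.4. Attaining the Bounds

For equal blocks, take $U_1\oplus2U_2\oplus\dots\oplus KU_K$.

For the general bound we need a criterion for a gap. Given $A$, $I$ and $r>0$, let $W_0$ be the square matrix that takes its columns from $A$ in the blocks $v\in I$ and from $r1$ in the other blocks. Let $W_1$ make the opposite choice. Call $r$ *$I$-stable* if $W_0$ is invertible and, with $\Gamma=W_0^{-1}W_1$, the $K\times K$ matrix

$$\Theta_{uv}=\|\Gamma_{uv}\|^2/n_v$$

has spectral radius less than $1$. This condition is open in $r$.

If $r$ is $I$-stable, there is $x\in\mathbb R^K$ with $\sum_ue^{x_v-x_u}\Theta_{uv}\le1$ for all $v$. Put $\delta_v=|p_v-\mathbf 1_{v\in I}|$. Use the shifted variables of (17), with $B=r1$ and $y=x$. Since $\log\det(1+M)\le\mathrm{Tr}\,M$, the objective in (4) is at most

$$\log|\det W_0|^2+\log\det\big(1-\delta+e^{-x/2}\Gamma\delta e^x\Gamma^\dagger e^{-x/2}\big)\le\log|\det W_0|^2+\sum_vn_v\delta_v\Big(\sum_ue^{x_v-x_u}\Theta_{uv}-1\Big).$$

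The last sum is nonpositive, and at $p=\mathbf 1_I$ the objective equals $\log|\det W_0|^2$. Hence $\Phi(t)=\log|\det W_0|^2$ near $t=\log r^2$, and this function is affine with slope $\sum_{v\notin I}n_v$. So an $I$-stable circle lies in a gap of $\hat\mu_A$, with mass $\sum_{v\in I}n_v/N$ outside it.

We now construct, by induction on $K$, a matrix with an $I$-stable radius for every $I$, and with block sizes whose subset sums are distinct. For $K=1$, take $A=1$, with radii $r_\emptyset=2$ and $r_{\{1\}}=1/2$.

Let $A'$ be such a matrix, with $K-1$ blocks, size $N'$ and radii $r_I$. Choose $\beta$ so large that $r_I/\beta<1<\beta r_I$ for all $I$. Add a block of size $n>N'$, and set

$$A=\begin{pmatrix}\beta A'&(\beta-\beta^{-1})A'\\ 1_{N'}&1_{N'}\end{pmatrix}\oplus1_{n-N'}.$$

The new block consists of the last $n$ coordinates. Let $I\subset\{1,\dots,K-1\}$. There are two cases.

- For the set $I$, take $r=\beta r_I$. Modulo the last $n$ coordinate vectors, the old columns of $A$ become those of $\beta A'$.
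- For the set $I\cup\{K\}$, take $r=r_I/\beta$. Modulo the last $n$ columns of $A$, the old columns of $A$ become those of the Schur complement $\beta^{-1}A'$.

In both cases $W_0$ is invertible, and the corner of $\Gamma$ belonging to the old blocks equals the matrix $\Gamma$ of $(A',I,r_I)$. Moreover, $\Gamma$ is the direct sum of a matrix independent of $n$ and a multiple of $1_{n-N'}$. The multiple is $r^{-1}$ in the first case and $r$ in the second.

As $n\to\infty$, we therefore have $\Theta_{uK}\to0$ for $u<K$, while $\Theta_{KK}\to\min(r,r^{-1})^2<1$ and the other entries stay fixed. The limit of $\Theta$ is block triangular, with spectral radius less than $1$. A large $n$ completes the induction.

The resulting measure $\hat\mu_A$ has gaps with $2^K$ different outside masses, so it has at least $2^K-1$ rings. Finally, replace $A$ by $A\otimes1_m$, with block sizes $mn_v$. This multiplies $F$ by $m$ and leaves $\hat\mu_A$ unchanged. By Theorem 1, the eigenvalue distribution of $(A\otimes1_m)U$ tends to $\hat\mu_A$ as $m\to\infty$. Theorem 3 is proved. ∎

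### 3.2. Comments

One might expect one ring per block, but already $K=2$ allows three rings, of masses $\alpha_1$, $\alpha_2-\alpha_1$ and $\alpha_1$. The construction shows why. Outside the ring of a large block, the small blocks see their own submatrix. Inside that ring they see its Schur complement. The two can be chosen independently, so each new block doubles the existing rings and adds one of its own.

## 4. The Eigenvalues and Singular Values of a Directed Network

### 4.1. Derivation

Jacobi's formula for the minors of an inverse gives

$$|\det(1-X)|^2\det(1+\rho T^\dagger T)=\sum_{|I|=|J|}\rho^{|I|}\,\big|\det(1-X)_{J^c,I^c}\big|^2,\tag{24}$$

where $I$ and $J$ are sets of antennas of the sink and of the source, respectively.

Expand $\det(z-X)_{J^c,I^c}$ as the determinant of a sum. Each term chooses, for every link, a row set $\mathcal R_e$ and a column set $\mathcal C_e$ of a common size $f_e$. It is the product of the corresponding minors of the $Y_e$, times a signed power of $z$. The permitted choices are those in which $J$ and the $\mathcal R_e$ are disjoint, $I$ and the $\mathcal C_e$ are disjoint, and

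$$J\cup\bigcup_e\mathcal R_e=I\cup\bigcup_e\mathcal C_e.$$

Thus $f$ is a flow of value $j=|I|$. For $I=J=\emptyset$ it is a circulation, and the power of $z$ is $\sum_v(n_v-k_v)$.

By independence and bi-unitary invariance, different terms are orthogonal. A minor of $Y_e$ of size $k$ has second moment $k!^2\,w_e(k)$.

It remains to count the choices that give a fixed $f$. At a non-terminal node, we choose $k_v$ antennas and divide them once among the incoming links and once among the outgoing links. This can be done in

$$\binom{n_v}{k_v}\frac{k_v!}{\prod_{\rm in}f_e!}\,\frac{k_v!}{\prod_{\rm out}f_e!}$$

ways. At the source and at the sink there is only one division. Multiplying over nodes and links, we find

$$\mathbb E|\det(z-X)|^2=\sum_{\rm circulations}W(f)\,|z|^{2\sum_v(n_v-k_v)},$$

and the expectation of (24) is $\sum_{\rm flows}W(f)\rho^j/j!^2$. Each sum is positive and has at most $e^{\Lambda'}$ terms. Its logarithm is therefore within $\Lambda'$ of the logarithm of its largest term.

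Condition on the singular values of the links. Both $|\det(z-X)|^2$ and (24) are then squared norms of minor-linear functions of the Haar factors of the links. So Lemma 1 applies, with $\Lambda'$ in place of $\Lambda$. In particular, $1-X$ is almost surely invertible.

If some links are Gaussian, the conditional second moment $Z$ is still random. It is a positive combination of products over these links of squared Gaussian minors. A squared minor of size $k$ is distributed as $s_e^k\prod_{i\le k}\gamma_i$, with independent gamma variables $\gamma_i$ of shape $i$. Also $\mathbb E(\gamma_i/i)^{-1/8}\le1+C/i$. Convexity of $s\mapsto s^{-1/8}$ now gives $\mathbb E(Z/\mathbb EZ)^{-1/8}\le e^{C\Lambda'}$.

Hence (14) holds for both quantities without the conditioning, with $\Lambda'$ in place of $\Lambda$. This proves (12). Subtracting (12) at $z=1$ from the estimate for (24), and using the Cauchy–Schwarz inequality, proves (13). ∎

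### 4.2. Comments

The equations (1) correspond to the two simplest graphs.

For a directed cycle of $L$ Gaussian links, a circulation is a single integer $k$. At spectral parameter $w$, the ratio of consecutive terms in (12) is $\sigma^2|w|^{-2L}\prod_l(1-k/N_l)$. Setting it equal to $1$, with $z=w^L$ and $M_P=-k/N_1$, gives the first equation in (1).

For a directed path, the ratio of consecutive terms in (13) is

$$\frac{\rho\sigma^2\sqrt{N_1N_{L+1}}}{j+1}\prod_{l=1}^{L+1}\Big(1-\frac j{N_l}\Big).$$

Setting it equal to $1$, with $z=-1/\rho$ and $M_Q=-j/N_{L+1}$, gives the second equation to leading order. The two equations resemble each other because they maximize the same weight, once on a cycle and once on a path.

## 5. Conclusions

### 5.1. Summary

Unitary symmetry inside blocks of diverging mean size is enough for singular values to determine eigenvalues, provided that block rescalings of the matrix are included. The scalar conjecture (2) holds in the limit (T) when the singular vectors are spread evenly over the blocks. In general it is replaced by (4), and for fixed $K$ the single ring is replaced by at most $2^K-1$ rings.

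Our results concern complex matrices. Theorem 3 describes the limit law and does not exclude $o(N)$ eigenvalues in a gap. The microscopic profile of the edges, also discussed in [1], is not addressed.

### 5.2. Possible Applications

The left side of (13) is the mutual information of a relay network with white input, noise at the final receiver, and signal-to-noise ratio $\rho$. This is the network version of the channel considered in [1]. The error bound is uniform in $\rho$ and in the strengths of the links. For networks of bounded degree it is $o(N)$ as soon as all $n_v$ are large and comparable, however many nodes there are. Without feedback loops, the second maximum in (13) is zero.

## Appendix A. The Pauli Principle for Minors

We prove Lemma 1. The columns of the Haar matrix are revealed one at a time, as in the treatment of $\det(1-U)$ in [19]. The Pauli principle says that a state of $k$ fermions has all occupation numbers at most $1$. It will imply that some column changes the conditional second moment by a relative amount of only $O(n^{-1/2})$.

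### A.1. Revealing One Column

Let $K=d=1$, let $\mathbb E|f|^2=1$, and let $u_1,\dots,u_n$ be the columns of $U$. Write

$$f=\sum_{J\subset\{1,\dots,n\}}\Big\langle\omega_J,\bigwedge_{i\in J}u_i\Big\rangle,\qquad\omega_J\in{\textstyle\bigwedge^{|J|}}\mathbb C^n.$$

The terms are orthogonal, with second moments $\pi_J=\|\omega_J\|^2/\binom n{|J|}$ that sum to $1$.

Put $r_j(J)=|J|$ if $j\in J$, and $r_j(J)=n-|J|$ otherwise. Since $\sum_j1/r_j(J)\le2$ for every $J$, some index $j$ satisfies

$$\epsilon^2:=\sum_J\frac{\pi_J}{r_j(J)}\le\frac2n.\tag{25}$$

Condition on $u_j=y$. The other columns form a Haar basis of $y^\perp$, so $f$ becomes a minor-linear function on $U(n-1)$. Let $\iota_y$ be the adjoint of exterior multiplication by $y$, and let $P_y$ be the projection onto $\bigwedge y^\perp$. The conditional second moment is

$$\varrho(y)=\sum_{J\not\ni j}\binom{n-1}{|J|}^{-1}\big\|P_y\omega_J\pm\iota_y\omega_{J\cup j}\big\|^2.$$

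Here $\|P_y\omega\|=\|y\wedge\omega\|$, and the cross terms are $\pm2\,\mathrm{Re}\langle\omega_{J\cup j},y\wedge\omega_J\rangle$. So on the unit sphere

$$\varrho(y)=y^\dagger\mathcal Qy+\mathrm{Re}\,b^\dagger y,\qquad\mathcal Q\ge0.$$

For $\omega\in\bigwedge^k\mathbb C^n$, the Hermitian forms $\|\iota_y\omega\|^2$ and $\|y\wedge\omega\|^2$ have traces $k\|\omega\|^2$ and $(n-k)\|\omega\|^2$. Both have operator norm at most $\|\omega\|^2$, which is the Pauli bound. Hence $\omega_J$ contributes to $\mathcal Q$ a positive semidefinite matrix with trace $n\pi_J$ and operator norm at most $n\pi_J/r_j(J)$. It follows that

$$\mathrm{Tr}\,\mathcal Q=n,\qquad\|\mathcal Q\|\le n\sum_J\frac{\pi_J}{\sqrt{r_j(J)}}\le n\epsilon.$$

For $J\not\ni j$, the numbers $r=r_j(J)$ and $r'=r_j(J\cup j)$ sum to $n+1$. Using this and the Cauchy–Schwarz inequality,

$$|b|\le2\sum_{J\not\ni j}\frac{n\sqrt{\pi_J\pi_{J\cup j}}}{\sqrt{rr'}}\le2\sqrt n\sum_{J\not\ni j}\sqrt{\pi_J\pi_{J\cup j}}\Big(\frac1{\sqrt r}+\frac1{\sqrt{r'}}\Big)\le4\sqrt n\,\epsilon.$$

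### A.2. The Negative Moment

Write $y=\zeta/|\zeta|$, where $\zeta$ is a standard complex Gaussian vector, so that $y$ and $|\zeta|$ are independent. The eigenvalues $a_i$ of $\mathcal Q-1$ sum to zero and satisfy $\sum a_i^2\le\|\mathcal Q\|^2$. Therefore

$$\mathbb E\big(y^\dagger\mathcal Qy-1\big)^4=\frac{\mathbb E\big(\sum_ia_i(|\zeta_i|^2-1)\big)^4}{\mathbb E|\zeta|^8}\le\frac{C\|\mathcal Q\|^4}{n^4},\qquad\mathbb E|b^\dagger y|^4\le\frac{2|b|^4}{n^2}.$$

Thus $\mathbb E\varrho=1$ and $\mathbb E(\varrho-1)^4\le C\epsilon^4$.

Since $\varrho\ge0$, we can write $\varrho(e^{i\theta}y)=y^\dagger\mathcal Qy\,(1+\kappa\cos(\theta+\theta_0))$ with $0\le\kappa\le1$. Average over $\theta$, and then use convexity in an eigenbasis of $\mathcal Q$. This gives

$$\mathbb E\varrho^{-1/4}\le C\,\mathbb E(y^\dagger\mathcal Qy)^{-1/4}\le C\,\mathbb E(n|y_1|^2)^{-1/4}\le C,$$

because $\mathbb P(n|y_1|^2\le s)\le s$. Taylor's formula gives

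$$\varrho^{-1/8}\le1-\tfrac18(\varrho-1)+C(\varrho-1)^2+\varrho^{-1/8}\mathbf 1_{\varrho<1/2}.$$

By the Cauchy–Schwarz and Markov inequalities, the last term has mean at most $C\epsilon^2$. With (25), we conclude that $\mathbb E\varrho^{-1/8}\le1+C/n$.

Let $\kappa_n$ be the best constant in $\mathbb E|f|^{-1/4}\le\kappa_n(\mathbb E|f|^2)^{-1/8}$ on $U(n)$. We have shown that $\kappa_n\le(1+C/n)\kappa_{n-1}$, and $\kappa_0=1$. Hence $\kappa_n\le(n+1)^C$.

### A.3. Several Components and Several Blocks

For vector-valued $f$, the ratio $\|f\|^2/\mathbb E\|f\|^2$ is a convex combination of the same ratios for the nonzero components. By convexity of $s^{-1/8}$, the constant $\kappa_n$ is unchanged.

For several blocks, apply this bound to $U_K$ with the other matrices fixed. We have $\mathbb E_{U_K}\|f\|^2=\|\tilde f\|^2$, where $\tilde f$ lists the coefficients of $f$ in the orthonormal basis of normalized minors of $U_K$. The function $\tilde f$ is minor-linear in $U_1,\dots,U_{K-1}$. Induction on $K$ gives the constant $\prod_v\kappa_{n_v}\le e^{C\Lambda}$. ∎

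## Appendix B. An Inequality for Stable Polynomials

The next lemma is the polarized form of an inequality of Anari and Oveis Gharan [20], which builds on the method of Gurvits [21]; see also Straszak and Vishnoi [22]. We include the proof for completeness.

Call a polynomial *stable* if it is identically zero, or does not vanish when all its variables lie in the open upper half-plane. We use the following standard facts [23].

1. The polynomial $\det\sum_iz_iC_i$ is stable if all $C_i\ge0$.
2. Stability is preserved by differentiation and by giving a variable a real value. It is therefore preserved by $\partial_\xi+\partial_\eta$: substitute $(\xi+s,\eta+s)$ and differentiate in $s$ at $0$.
3. Stability is preserved by polarization. For a variable $\xi$ of degree at most $n$, this replaces $\xi^k$ by $\binom nk^{-1}\mathsf e_k(\xi_1,\dots,\xi_n)$.
4. A real stable polynomial $a+b\xi+c\eta+d\xi\eta$ satisfies $ad\le bc$.

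**Lemma 2.** *For the polynomial $g$ and the coefficients $c_k$ of §2.1.2, and for every $p\in[0,1]^K$,*

$$\sum_kc_k\prod_v\binom{n_v}{k_v}^{-1}\ge e^{-\sum_vn_vH(p_v)}\inf_{\xi,\eta>0}\frac{g(\xi,\eta)}{\prod_v\xi_v^{n_vp_v}\eta_v^{n_vq_v}}.$$

*Proof.* First let $a,b,c,d\ge0$ with $ad\le bc$, and let $p\in[0,1]$, $q=1-p$. Then

$$\inf_{\xi,\eta>0}\frac{a+b\xi+c\eta+d\xi\eta}{\xi^p\eta^q}\le e^{H(p)}(b+c).\tag{26}$$

If $d=0$, let $\xi=\eta\to\infty$. If $d>0$, the numerator is at most $(c+d\xi)(b+d\eta)/d$. Minimizing the two factors separately gives $e^{2H(p)}b^pc^q$. The weighted arithmetic–geometric mean inequality gives $e^{H(p)}b^pc^q\le b+c$, which proves (26).

Polarize each $\xi_v$ and each $\eta_v$ into $n_v$ variables. This produces a stable multi-affine polynomial $\tilde g$ in $N$ pairs $(\xi_i,\eta_i)$, with nonnegative coefficients. Give each pair the exponents $(p_i,q_i)$ of its block.

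In logarithmic coordinates, $\log\tilde g$ is convex and symmetric within each group of variables. So $\inf\tilde g/\prod_i\xi_i^{p_i}\eta_i^{q_i}$ equals the infimum in the lemma.

Now eliminate the pairs one at a time, by applying $\partial_{\xi_i}+\partial_{\eta_i}$ and setting $\xi_i=\eta_i=0$. Each step preserves stability and nonnegativity of the coefficients. For positive values of the other variables, it replaces $a+b\xi_i+c\eta_i+d\xi_i\eta_i$ by $b+c$. By (26), the infimum over the remaining variables is at least $e^{-H(p_i)}$ times the previous infimum.

After $N$ steps we are left with the sum, over all $J$, of the coefficients of $\prod_{i\in J}\xi_i\prod_{i\notin J}\eta_i$ in $\tilde g$. This sum equals $\sum_kc_k\prod_v\binom{n_v}{k_v}^{-1}$. ∎
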